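# A Short Proof of Universal Learning of Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dogariu, Brahmbhatt and Hazan bound the loss of Observation Spectral Filtering on a nonexpansive dynamical system in terms of an observer condition number $Q_\star$. We give a short, self-contained proof of their theorem. A determinant estimate shows that the trajectory revisits a state within $O(\log(2Q_\star)/\gamma)$ steps, where $\gamma$ is the stability margin of the observer. The learner therefore only has to compete with a predictor that copies one past observation. The proof uses no approximation theory for spectral filters and no estimate of the observer gain, and it removes the spectral gap term from the bound.

## 1 Introduction

A learner watches the scalar outputs of an unknown system

$$x_{t+1}=f(x_t),\qquad y_t=g(x_t),\tag{1.1}$$

and must forecast each output from the earlier ones. Dogariu, Brahmbhatt and Hazan (2025), henceforth DBH, approach this problem by improper learning. Their algorithm runs online least squares on recent outputs and on fixed spectral filters of the history. Their main theorem bounds its total squared loss by

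$$O\!\left(R^2\,\frac{\log_+(RQ_\star T/\gamma)^3}{\gamma}+R^2\,\frac{\log_+(Q_\star)}{\rho}\right).\tag{1.2}$$

Here $R$ bounds the states and outputs. The quantity $Q_\star$ is the limiting condition number of the best linear observer for a fine discretization of (1.1), and $\rho,\gamma$ restrict the eigenvalues of that observer.

The original proof turns the observer into a comparator. It augments the discretized system, bounds the gain and the new eigenvectors, and treats rounding errors as process noise. It then invokes a guarantee for noisy linear systems, which rests on eigenvalue decay for a Hankel matrix.

**The observer as a constraint on the trajectory.** We use the observer only to bound the length of an orbit. Along distinct states, the transition matrix of a discretization acts as a shift. A rank-one perturbation of a long shift cannot have both the required spectrum and well-conditioned eigenvectors. Orbits must therefore close up quickly, after which the outputs repeat.

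**Our contributions.**

1. **A short proof.** We prove (1.2) for the same algorithm, parameters and definition of $Q_\star$. The complete argument consists of three elementary lemmas and appears in Appendix A.
2. **A sharper guarantee.** Our bound has explicit constants and no dependence on $\rho$. It holds for any number of spectral filters, including none.
3. **A description of the hypothesis.** Finite $Q_\star$ forces the trajectory to be eventually periodic. Our bound on the orbit length is sharp up to a constant factor.

## 2 Related Work

### 2.1 Learning in Nonlinear Systems

**Observation spectral filtering.** The algorithm, the discretization, the quantity $Q_\star$ and the bound (1.2) are due to DBH. We follow the numbering of their ICML 2026 version. Galanti et al. (2026) use an earlier form of the guarantee as a black box to distill the learned predictor into a linear state-space model.

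### 2.2 Learning in Linear Systems

**Spectral filtering.** The filters were introduced by Hazan, Singh and Zhang (2017). Ran-Milo, Assos and Hazan (2026) combine them with autoregression to handle linear systems that have a few difficult modes.

**Polynomial preconditioning.** The closest technique to ours is that of Marsden and Hazan (2025; 2026). They build a short autoregressive comparator from a monic polynomial that is small on the spectrum. In the second paper they learn it with the Vovk–Azoury–Warmuth (VAW) forecaster and need no spectral filters. We take the idea of such a polynomial from them. Their bounds, like those of Ran-Milo et al., concern systems started at zero and depend on the norm of the output matrix. That norm can diverge as a discretization is refined, so these results do not directly give (1.2). We apply the polynomial to a minor of the transition matrix, where the norm plays no role.

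**Conditioning of pole placement.** Single-input pole placement is known to be badly conditioned (Mehrmann and Xu, 1996). It is also standard to bound singular values by combining a low-rank identity with a function that is small on a spectrum; see Beckermann and Townsend (2017). Lemma A.1 is an elementary argument of this kind.

## 3 Setting

As in DBH, the states lie in a subset $\mathcal X$ of a Euclidean space and the outputs are scalar. The horizon is $T\ge2$.

**Assumption 3.1 (Nonlinear data generator).** The maps $f:\mathcal X\to\mathcal X$ and $g:\mathcal X\to\mathbb R$ are $1$-Lipschitz, and the trajectory (1.1) satisfies $\|x_t\|,|y_t|\le R$ for all $t\ge0$.

### 3.1 Notation

Norms are Euclidean norms and the corresponding operator norms. We write $B_R$ for the closed ball of radius $R$ about the origin, $\mathbb D_r$ for the closed complex disk of radius $r$, and $\log_+x=1+\max(0,\log x)$. For a square matrix $B$, let $\kappa(B)$ be the infimum of $\|H\|\|H^{-1}\|$ over complex $H$ such that $H^{-1}BH$ is diagonal. The infimum of the empty set is $\infty$. For diagonalizable $B$ and any polynomial $q$, diagonalizing gives

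$$\|q(B)\|\le\kappa(B)\max_{\zeta\in\operatorname{spec}B}|q(\zeta)|.\tag{3.1}$$

### 3.2 The Luenberger Program

For each $\varepsilon>0$, fix a finite $\varepsilon$-net $S=S_\varepsilon\subset\mathcal X\cap B_R$ of $\mathcal X\cap B_R$ and a nearest-point map $\pi:\mathcal X\to S$. The rounded dynamics are $F=\pi\circ f:S\to S$. The transition matrix $A$ and the observation row $C$ act on $\mathbb R^S$ by

$$Ae_s=e_{F(s)},\qquad Ce_s=g(s).$$

**Definition 3.2 (DBH, Definition B.8).** Fix $0<\rho\le\gamma<1$ and put $\Sigma=[0,1-\rho]\cup\{1\}\cup\mathbb D_{1-\gamma}$. Define

$$Q_\star(\varepsilon)=\inf\{\kappa(A-LC):\ L\in\mathbb R^S,\ \operatorname{spec}(A-LC)\subset\Sigma\},\qquad Q_\star=\limsup_{\varepsilon\downarrow0}Q_\star(\varepsilon).$$

As in their definition, the gain $L$ has one coordinate for each net point. DBH also mention projecting onto the observable subspace. Appendix B shows that (1.2) would be false if $Q_\star$ were computed after this projection, and proves a substitute for that variant.

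## 4 Algorithm and Main Result

Algorithm 1 is the algorithm of DBH without control inputs and with the VAW update. Their pseudocode regresses on $y_t$, whereas their analysis regresses on $y_t-y_{t-1}$. The switch $b$ covers both versions.

Let $(\sigma_i,\phi_i)$ be the orthonormal eigenpairs, in decreasing order, of the Hankel matrix

$$Z_{ij}=\int_0^1(1-\alpha)^2\alpha^{i+j-2}\,d\alpha,\qquad 1\le i,j\le T-1.$$

This matrix is positive semidefinite with trace at most $1$, so $0\le\sigma_i\le1$. Filters of index above $T-1$ are zero. Inside the algorithm, outputs of index below $1$ are read as zero.

> **Algorithm 1: Observation Spectral Filtering with VAW**
>
> **Input:** memory $m$, number of filters $h$, regularizer $\lambda>0$, switch $b\in\{0,1\}$.
>
> Set $G_0=\lambda I$ and $v_0=0$. For $t=1,\dots,T$:
>
> 1. Form $a_t\in\mathbb R^{m+h}$ from $y_{t-1},\dots,y_{t-m}$, followed by $\sigma_i^{1/4}\langle\phi_i,(y_{t-1},\dots,y_{t-T+1})\rangle$ for $1\le i\le h$.
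> 2. Set $G_t=G_{t-1}+a_ta_t^\top$ and $\hat z_t=a_t^\top G_t^{-1}v_{t-1}$.
> 3. Predict $\hat y_t$, the projection of $by_{t-1}+\hat z_t$ onto $[-R,R]$.
> 4. Observe $y_t$, and set $z_t=y_t-by_{t-1}$ and $v_t=v_{t-1}+z_ta_t$.

**Theorem 4.1 (Nonlinear).** *Suppose that Assumption 3.1 holds and $Q_\star<\infty$. Put*

$$\tau=3\big(\lceil4/\gamma\rceil+1\big)\big(\lfloor\log_2Q_\star\rfloor+1\big)\le\frac{18\log_2(2Q_\star)}{\gamma}.$$

*For all $m\ge\tau$, $h\ge0$ and $\lambda>0$, Algorithm 1 satisfies*

$$\sum_{t=1}^T(\hat y_t-y_t)^2\le4R^2\tau+2\lambda+4R^2(m+h)\log\Big(1+\frac{2R^2T^2}{\lambda}\Big).\tag{4.1}$$

*In particular, let $R\ge1$ and take the parameters of DBH,*

$$h=\Theta(\log^2(Q_\star T)),\qquad m=\Theta\Big(\frac{\log(Q_\star T/\gamma)}{\gamma}\Big),\qquad\lambda=\Theta\Big(\frac1{Q_\star^{20}(h+1/\gamma)}\Big).$$

*Then*

$$\sum_{t=1}^T(\hat y_t-y_t)^2\le O\Big(R^2\,\frac{\log_+(RQ_\star T/\gamma)^3}{\gamma}\Big),\tag{4.2}$$

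*which implies (1.2).*

**Remark 4.2.** As in DBH, the constant in the choice of $m$ must be large enough. Here $26$ suffices.

**Remark 4.3.** The normalization $R\ge1$ is implicit in DBH, whose linear guarantee uses a radius that is at least $1$. Without a lower bound on $R$, (1.2) fails (Appendix B.1). Inequality (4.1) holds for every $R>0$.

**Corollary 4.4 (No filters).** *With $m=\tau$, $h=0$ and $\lambda=R^2$, the loss is $O(R^2\log_+(Q_\star)\log(T)/\gamma)$.*

## 5 Proof Overview

The argument has three steps, carried out in Appendix A.

1. **Rounded orbits are short.** Take $q(\zeta)=(\zeta^r(\zeta-1))^k$ with $r\approx4/\gamma$, and let $n$ be its degree. An orbit with $3n$ distinct states gives a $2n\times2n$ submatrix of $q(A)$ with determinant $1$ and norm at most $2^k$. An observer of condition number $\kappa$ forces half of its singular values to be at most $\kappa4^{-k}$. Hence $\kappa\ge2^k$.
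2. **The true orbit is short.** Finitely many distinct states remain distinct under fine enough rounding. Choosing $2^k>Q_\star$ shows that two of $x_0,\dots,x_{\tau-1}$ coincide.
3. **Least squares competes with the period.** From time $\tau$ onward, $y_t$ equals one fixed coordinate of $a_t$. The VAW regret bound against that coordinate is (4.1).

## 6 Discussion

**The meaning of finite complexity.** The proof shows that $Q_\star<\infty$ is a restrictive hypothesis. It fails for $f(x)=x/2$ with $x_0\ne0$ and for irrational rotations, although linear observations of these systems are easy to predict. The obstruction comes from indicator vectors, which make distinct states orthogonal however close they are.

**Sharpness of the orbit bound.** Let $f$ cyclically permute $\mathcal X=\{e_1,\dots,e_N\}$, and let $g$ be the first coordinate. A gain can replace the nonzero entry in the first column of $A$ by $(1-\gamma)^N$. A diagonal change of basis, of condition number $(1-\gamma)^{1-N}$, turns the result into $(1-\gamma)A$. Together with Lemma A.2, this gives

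$$\gamma N/18-1\le\log_2Q_\star\le2\gamma N\qquad\text{for }\gamma\le1/2.$$

## 7 Conclusions and Future Work

The nonlinear theorem of DBH follows from an orbit bound and the regret of online least squares. Their separate theorem on linear systems with inputs and noise is neither used nor reproved here. It would be useful to find a measure of observer complexity that respects distances between states, admits aperiodic trajectories, and still gives a dimension-free guarantee.

## Appendix A. Analysis

### A.1 The Discretized System

For every integer $r\ge1$,

$$|\zeta^r(\zeta-1)|\le\frac1{\gamma r}\qquad\text{on }[0,1]\cup\mathbb D_{1-\gamma}\supset\Sigma.\tag{A.1}$$

Indeed, on the interval $r\zeta^r(1-\zeta)\le(1+\zeta+\dots+\zeta^{r-1})(1-\zeta)\le1$. On the disk, the left side of (A.1) is at most $2e^{-\gamma r}\le1/(\gamma r)$.

**Lemma A.1.** *Let $k\ge1$ be an integer, $r=\lceil4/\gamma\rceil$ and $n=(r+1)k$. If an orbit $s_{t+1}=F(s_t)$ has distinct states $s_0,\dots,s_{3n-1}$, then $Q_\star(\varepsilon)\ge2^k$.*

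*Proof.* Let $B=A-LC$ be diagonalizable with spectrum in $\Sigma$, and put $\kappa=\kappa(B)$. The polynomial $q(\zeta)=(\zeta^r(\zeta-1))^k$ has degree $n$. By (3.1) and (A.1), $\|q(B)\|\le\kappa4^{-k}$.

If $CA^jv=0$ for $0\le j<n$, then $B^jv=A^jv$ for $0\le j\le n$, by induction on $j$. Thus

$$q(A)v=q(B)v\quad\text{on a subspace of codimension at most }n.\tag{A.2}$$

Let $M$ be the submatrix of $q(A)$ with columns $s_0,\dots,s_{2n-1}$ and rows $s_n,\dots,s_{3n-1}$. For $0\le j<2n$,

$$q(A)e_{s_j}=\sum_{i=0}^k(-1)^i\binom ki e_{s_{n+j-i}}.$$

The states are distinct, so $M=(I-U)^k$, where $U$ is the $2n\times2n$ matrix with ones on the superdiagonal and zeros elsewhere. Hence $\det M=1$ and $\|M\|\le2^k$.

By (A.2), the span of $e_{s_0},\dots,e_{s_{2n-1}}$ contains an $n$-dimensional subspace on which

$$\|Mv\|\le\|q(A)v\|=\|q(B)v\|\le\kappa4^{-k}\|v\|.$$

So $n$ singular values of $M$ are at most $\kappa4^{-k}$, and the other $n$ are at most $2^k$. Multiplying them gives $1\le(\kappa2^{-k})^n$. ∎

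### A.2 The Nonlinear System

**Lemma A.2.** *Under the hypotheses of Theorem 4.1, $x_i=x_j$ for some $0\le i<j<\tau$.*

*Proof.* Take $k=\lfloor\log_2Q_\star\rfloor+1$ in Lemma A.1, so that $\tau=3n$ and $2^k>Q_\star$. Let $s_0=\pi(x_0)$ and $s_{t+1}=F(s_t)$. For $x\in\mathcal X\cap B_R$ and $x'\in\mathcal X$,

$$\|\pi(x')-x\|\le\|\pi(x)-x'\|+\|x'-x\|\le\varepsilon+2\|x'-x\|.$$

Therefore $\|s_0-x_0\|\le\varepsilon$ and $\|s_{t+1}-x_{t+1}\|\le\varepsilon+2\|s_t-x_t\|$. For each fixed $t$, it follows that $s_t\to x_t$ as $\varepsilon\downarrow0$.

If $x_0,\dots,x_{\tau-1}$ were distinct, then $s_0,\dots,s_{\tau-1}$ would be distinct for all small $\varepsilon$. Lemma A.1 would give $Q_\star\ge2^k$, a contradiction. ∎

### A.3 VAW Forecaster

The next bound is due to Vovk (2001) and Azoury and Warmuth (2001); see also Cesa-Bianchi and Lugosi (2006, Theorem 11.8). We include the standard proof.

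**Lemma A.3.** *Let $a_t\in\mathbb R^D$ and $|z_t|\le Y$, and define $G_t,v_t,\hat z_t$ as in Algorithm 1. For every $w\in\mathbb R^D$,*

$$\sum_{t=1}^T(\hat z_t-z_t)^2\le\sum_{t=1}^T(w^\top a_t-z_t)^2+\lambda\|w\|^2+DY^2\log\Big(1+\frac1\lambda\sum_{t=1}^T\|a_t\|^2\Big).$$

*Proof.* Put $c_t=v_{t-1}^\top G_t^{-1}v_{t-1}$, $\mu_t=a_t^\top G_t^{-1}a_t$, and

$$\Phi_t=v_t^\top G_t^{-1}v_t=\max_\theta\,(2\theta^\top v_t-\theta^\top G_t\theta).$$

Expanding $v_t$ gives $\Phi_t=c_t+2z_t\hat z_t+z_t^2\mu_t$. The choice $\theta=G_t^{-1}v_{t-1}$ gives $\Phi_{t-1}\ge c_t+\hat z_t^2$. Hence

$$(\hat z_t-z_t)^2\le z_t^2+\Phi_{t-1}-\Phi_t+Y^2\mu_t.$$

Sum over $t$, using $\Phi_0=0$ and $\Phi_T\ge2w^\top v_T-w^\top G_Tw$. This yields the first two terms of the bound, plus $Y^2\sum_t\mu_t$. Finally,

$$\mu_t=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}},$$

so $\sum_t\mu_t\le\log\det(G_T/\lambda)\le D\log(1+\sum_t\|a_t\|^2/\lambda)$. ∎

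### A.4 Proof of Theorem 4.1

Take $i<j$ from Lemma A.2 and put $p=j-i<\tau\le m$. The dynamics are deterministic, so $y_t=y_{t-p}$ for all $t\ge\tau$. For these $t$ we also have $t-p\ge1$.

The comparator $w=e_p-be_1$ satisfies $\|w\|^2\le2$ and $w^\top a_t-z_t=y_{t-p}-y_t$. Its total loss is therefore at most $4R^2\tau$.

The labels satisfy $|z_t|\le2R$. At most $T$ lag coordinates of $a_t$ are nonzero, and by Bessel's inequality the filter coordinates have total squared norm at most $TR^2$. Thus $\|a_t\|^2\le2TR^2$. Projection onto $[-R,R]$ cannot increase the error, so Lemma A.3 gives (4.1).

For (4.2), write $\ell=\log_+(RQ_\star T/\gamma)$. Any $m\ge26\log(Q_\star T/\gamma)/\gamma$ is at least $\tau$. With $R\ge1$, the stated parameters satisfy

$$m=O(\ell/\gamma),\qquad h=O(\ell^2),\qquad\lambda=O(1),\qquad\log(1+2R^2T^2/\lambda)=O(\ell).$$

The right side of (4.1) is then $O(R^2\ell^2/\gamma+R^2\ell^3)$, which proves (4.2). ∎

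## Appendix B. Theoretical Subtleties

This appendix examines two variations of the statement. Theorem 4.1 does not depend on it.

### B.1 Small Radius

Let $\mathcal X=\{R,-R\}$, $f(x)=-x$ and $g(x)=x$. The gain $L=(-1,1)^\top/R$ gives $A-LC=I$, so $Q_\star=1$.

Fix $T$ and let $R\to0$. The parameters of DBH do not depend on $R$, so $\hat z_t=O(R^3)$ and the loss is at least $(1-o(1))TR^2$. Meanwhile (1.2) becomes $O(R^2/\rho)$, which is smaller for large $T$. A normalization such as $R\ge1$ is therefore necessary.

### B.2 Projection onto the Observable Subspace

View $\mathbb R^S$ as the space of functions on $S$. Then $C^\top=g$, and $K=A^\top$ acts by composition with $F$. The orthogonal complement of the unobservable subspace is $V=\operatorname{span}\{K^jg:j\ge0\}$. After projecting $(A,C)$ onto $V$, the transposed observer matrices are

$$\widetilde K=K|_V-gL^\top,\qquad L\in V.$$

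Define $Q_\star^{\rm obs}$ from these operators as in Definition 3.2, using the norm that $V$ inherits. In this subsection $\mathcal X=\mathbb R^d$, and for small $\varepsilon$ the nets obey the size bound $|S_\varepsilon|\le(2R/\varepsilon)^d$ stated by DBH.

**Proposition B.1.** *Let $R=3$ and $\rho=\gamma=1/2$. For every $T$ there are $d$, $f$, $x_0$ and nets with the following property. Every sequence in $\{\pm1/4\}^T$ is the output for some $g$ such that Assumption 3.1 holds and $Q_\star^{\rm obs}\le4$.*

Under uniformly random signs, every forecaster has expected loss at least $T/16$. So (1.2) is false with $Q_\star^{\rm obs}$ in place of $Q_\star$. The original argument does not cover this case, because its estimate of $\kappa(\bar H)$ absorbs a factor $(1+\|C\|)^2$ that grows with the net.

*Proof.* Put $n=T+2$ and take $d>n$. Let $P$ project onto the first $n$ coordinates, and set $v_j=(1+j/n)e_j$ for $1\le j\le n$. For $\alpha_1=1$ and arbitrary $\alpha_2,\dots,\alpha_n\in\{\pm1/2\}$, define

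$$f(x)=\sum_{j=2}^n\big(x^{(j)}-1/n\big)_+e_{j-1},\qquad g(x)=\sum_{j=1}^n\alpha_j\big(1/2-\|Px-v_j\|\big)_+.$$

Both maps are $1$-Lipschitz; for $g$, note that the summands have disjoint supports. Starting from $x_0=v_n$ gives $y_t=\alpha_{n-t}/2$ for $1\le t\le T$.

*The nets.* Rogers (1957) showed that for $d\ge3$, equal balls can cover $\mathbb R^d$ with density at most $\vartheta=d\log d+d\log\log d+5d$. Average over translates of such a covering, project the centers lying in $B_{R+\varepsilon}$ onto $B_R$, and add the origin. This gives an $\varepsilon$-net of size $N_0\le2\vartheta(1+R/\varepsilon)^d+1$. Choose $d$ so large that $N:=4^nN_0\le(2R/\varepsilon)^d$ for all $\varepsilon\le1$.

For each $j$, adjoin a cluster of $4^{-j}N$ points $v_j+ue_d$ with $0\le u\le1$, including $v_j$ itself. The resulting net has at most $N$ points.

*A basis of $V$.* Let $\varepsilon<1/n$. Since $f$ maps $B_R$ into itself, $\|F(s)-f(s)\|\le\varepsilon$. If $f(s)$ is supported on the first $j\ge1$ coordinates, then $f(F(s))$ is therefore supported on the first $j-1$. Hence $F^n\equiv0$ and $K^ng=0$. The functions $\xi_i=2^iK^ig$, $0\le i<n$, thus span $V$.

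On cluster $j$, the function $\sum_ic_i\xi_i$ equals $\sum_{i<j}c_i2^{i-1}\alpha_{j-i}$. The clusters therefore contribute $\frac N{16}\|Ec\|^2$ to its squared norm, where

$$E=\sum_{l=0}^{n-1}2^{-l}\alpha_{l+1}J^l$$

and $J$ is the lower shift. Note that $\|E-I\|\le1/2$. Since $|g|\le1/2$, the at most $N_0$ remaining points contribute at most $\frac N{12}\|c\|^2$. Thus

$$\frac N{64}\|c\|^2\le\Big\|\sum_ic_i\xi_i\Big\|^2\le\frac N4\|c\|^2,$$

and $(\xi_i)$ is a basis of condition number at most $4$.

*The observer.* Choose $L\in V$ with $L^\top\xi_{n-1}=-1/2$ and $L^\top\xi_i=0$ for $i<n-1$. Then $\widetilde K\xi_i=\frac12\xi_{(i+1)\bmod n}$. In this basis $\widetilde K$ is a normal matrix with spectrum in $\mathbb D_{1/2}$, so $\kappa(\widetilde K)\le4$. ∎

The determinant method still gives a guarantee for this variant. It requires constants that depend on $d$, a smaller regularizer, and a warm-up period.

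**Proposition B.2.** *Suppose that Assumption 3.1 holds, $R\ge1$, and $Q>Q_\star^{\rm obs}$ with $Q\ge1$. Run Algorithm 1 with $b=h=0$, $\lambda=(QT)^{-6}$ and $m=\lceil c_d\log(QT)/\gamma\rceil$, replacing $a_t$ by zero for $t\le m$. If $c_d$ is large enough in terms of $d$, the loss is $O_d(R^2\log_+(RQT)^2/\gamma)$.*

*Proof.* Put

$$\nu=d+2,\quad r=\lceil8^\nu/\gamma\rceil,\quad k=\lceil\log_2(QT)\rceil,\quad n=(r+1)k,\quad D=\nu n,\quad\eta=4^{-\nu k}.$$

Choose $c_d$ so that $m\ge n+D$. Take $\varepsilon$ sufficiently small, and an observer $\widetilde K$ with spectrum in $\Sigma$ and $\kappa(\widetilde K)\le Q$. For $q(\zeta)=(\zeta^r(\zeta-1))^k$, (A.1) gives $\|q(\widetilde K)\|\le Q8^{-\nu k}\le\eta$.

We measure functions on $S$ by their root mean square, which leaves operator norms unchanged. Norms of polynomials refer to their coefficient vectors.

*A recurrence in mean square.* On real polynomials $u$ of degree below $D$, define

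$$Wu=\frac{q(K)u(K)g}{3R\,2^k\sqrt D}.$$

Since $|g|\le3R$ on $B_R$ and $\|q\|_1=2^k$, we have $\|W\|\le1$. The argument for (A.2), applied to $K$ and $\widetilde K$, gives $\|Wu\|\le\eta\|u\|$ on a subspace of codimension at most $n$. Hence $\Gamma=W^*W+\eta^2I$ satisfies

$$(\det\Gamma)^{1/D}\le2\eta^{2-2/\nu}=2\cdot16^k\eta^2.$$

Apply Gram–Schmidt to $1,\zeta,\dots,\zeta^{D-1}$ in the inner product $\Gamma$. This yields monic polynomials whose squared $\Gamma$-norms multiply to $\det\Gamma$. One of them, $u$, therefore satisfies $\|Wu\|^2+\eta^2\|u\|^2\le2\cdot16^k\eta^2$. The monic polynomial $p=qu$ has degree below $m$, and

$$\|p\|_1\le\Lambda:=\sqrt{2D}\,8^k,\qquad\|p(K)g\|\le3R\Lambda\eta.$$

*A pointwise recurrence.* Let $\bar f$ be $f$ followed by projection onto $B_R$. Then $\psi=\sum_jp_j\,g\circ\bar f^{\,j}$ is $\Lambda$-Lipschitz, and $\psi(x_t)=\sum_jp_jy_{t+j}$.

For $s\in S$ we have $\|f(s)-\bar f(s)\|\le2R$ and $\|F(s)-f(s)\|\le\|\bar f(s)-f(s)\|+\varepsilon$. Convexity of $B_R$ then gives

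$$\|F(s)-\bar f(s)\|^2\le\|F(s)-f(s)\|^2-\|\bar f(s)-f(s)\|^2\le4R\varepsilon+\varepsilon^2.$$

Thus $|\psi-p(K)g|\le\Lambda m\sqrt{4R\varepsilon+\varepsilon^2}$ on $S$. For small $\varepsilon$, the root mean square of $\psi$ on $S$ is at most $4R\Lambda\eta$.

Put $\delta=16^{-k}$ and assume $\varepsilon\le2\delta R$. For $x\in B_R$, consider the ball of radius $4\delta R$ about $(1-4\delta)x$. It lies in $B_R$ and within distance $8\delta R$ of $x$. The $\varepsilon$-balls about its net points cover the concentric ball of half the radius. By volume, there are at least $(2\delta R/\varepsilon)^d\ge\delta^d|S|$ such points. At one of them, $|\psi|\le4R\Lambda\eta\delta^{-d/2}=4R\Lambda\delta$. Consequently

$$|\psi(x)|\le12R\Lambda\delta\le12R\sqrt{2D}/T.$$

*Regret.* The lower coefficients of $p$ give a comparator $w$ with $\|w\|\le\Lambda$ and $y_t-w^\top a_t=\psi(x_{t-\deg p})$ for $t>m$. Its total loss is at most $R^2m+288R^2D$, and $\lambda\Lambda^2\le128D$. Lemma A.3 now bounds the loss of the algorithm by $O(R^2m\log_+(RQT))$. ∎
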